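# Query Learning of ω-Tree Languages Beyond the Derived Weak Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Antonopoulos and Fisman showed that the ω-tree languages derived from weak regular ω-word languages are learnable in polynomial time using membership and equivalence queries. We relax each of the restrictions "derived" and "weak". First, we give a deterministic polynomial time algorithm for all deterministic weak ω-tree languages. More generally, it learns weak game acceptors in which the label of a node determines which player moves there, and it asks at most $n+2$ equivalence queries for a target with $n$ states. Second, for trees of arity at least two, we learn the languages derived from all deterministic Büchi word languages in expected polynomial time, using universal acceptors as hypotheses. We also show, by an exponential lower bound, that the first result fails if the player to move may depend on the state.

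## 1. Introduction

In query learning, an algorithm must identify an unknown language by questioning a teacher. It may ask whether an example belongs to the language. It may also propose a hypothesis, which the teacher either confirms or refutes with a counterexample. Angluin's algorithm $L^*$ [Ang87] learns regular languages of finite words from these two kinds of queries in polynomial time, and is widely used to obtain models of programs and protocols [Vaa17].

Reactive systems call for languages of infinite words and trees. Maler and Pnueli [MP95] learn the class DwPW of weak regular ω-word languages in polynomial time. For larger classes there are algorithms whose cost is measured by the size of a family of finite word acceptors [LST24, BLLS25], and an algorithm that uses additional queries about the target acceptor [MO22]. Löding and Walukiewicz [LW25] learn history-deterministic co-Büchi acceptors in the limit from polynomial data.

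For infinite trees, the strongest result we know is due to Angluin, Antonopoulos and Fisman [AAF19]. They consider the *derived* language $\mathrm{Trees}_d(W)$, consisting of the $d$-ary trees whose paths all lie in the word language $W$. For subclasses of the deterministic Büchi languages DBW, they reduce learning $\mathrm{Trees}_d(W)$ to learning $W$. With [MP95], this gives a polynomial time algorithm for $\mathrm{Trees}_d(\mathrm{DwPW})$.

We extend this theorem in two directions. Our main result concerns languages that are not derived. A derived language cannot treat two directions differently, or ask that *some* path have a property. We allow both by assigning each letter to one of two players, who choose a branch of the tree together. A deterministic weak acceptor reads the labels and directions on that branch and names the winner. We learn these *weak visibly game languages* in deterministic polynomial time, with hypotheses of the same kind (Theorem 4.1). The class contains all deterministic weak tree languages. The corresponding statement for all weak game acceptors is false (Theorem 4.3).

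Two difficulties arise in the proof. The learner can observe the acceptor along a branch only if the subtrees beside the branch leave the outcome undecided, and it does not initially know such subtrees. Also, a counterexample must be reduced to one branch although neither player controls the play. We maintain a set of test trees and restrict a counterexample to a winning strategy for the hypothesis. Either this exposes a new test, or membership queries on pruned copies of the counterexample act as subset queries for a word language. In the second case a procedure of [AAF19] extracts a branch, and the conflict resolution idea of [MP95] turns the branch into a new test.

The second direction replaces DwPW by all of DBW for $d\ge2$ (Theorem 4.2). No word learner is assumed. Instead, one tree membership query tests exponentially many ways of closing a path into a cycle. We use this to extend a word at random until it behaves as if it led to a single state. The random extension follows the homing sequence method of Rivest and Schapire [RS93], and the resulting words play a role like that of the pointed pairs of [LW25].

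Sections 2–4 give definitions and state the results. Sections 5–7 present the main algorithm and its correctness. Section 8 treats derived Büchi languages, and Section 9 proves the lower bound.

## 2. Definitions

### 2.1. Words and trees

We fix a finite alphabet $\Gamma$ and directions $D=\{1,\dots,d\}$, and treat their sizes as constants. A *tree* is a map $t:D^*\to\Gamma$. We write $a(s_1,\dots,s_d)$ for the tree with root label $a$ and immediate subtrees $s_1,\dots,s_d$. Let $\Delta=\Gamma\times D$. The branch $i_1i_2\cdots$ of $t$ spells the word $(t(\varepsilon),i_1)(t(i_1),i_2)\cdots\in\Delta^\omega$.

A *context* $C$ is a tree with a hole $\square$ in place of one subtree, and $C[s]$ is the result of filling the hole with $s$. The *side trees* of a context or a branch are the subtrees hanging off the path to the hole or off the branch. Contexts compose, and $C^\omega$ is the infinite composition of a context $C\ne\square$ with itself.

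The trees of [AAF19] have edge labels from an alphabet $\Sigma$. They are our trees over $\Gamma=\Sigma^d$, where a node records the labels of its outgoing edges. In this case $\mathrm{paths}(t)\subseteq\Sigma^\omega$ is the set of edge label sequences of branches, and
$$\mathrm{Trees}_d(W)=\{t\mid \mathrm{paths}(t)\subseteq W\}.$$

### 2.2. Automata on words

Deterministic word acceptors are assumed complete. A Büchi run is accepting if it visits accepting states infinitely often. A parity run is accepting if the least color it visits infinitely often is even. A Büchi acceptor is *weak* if each strongly connected component (SCC) is entirely accepting or entirely rejecting. DBW and DwPW are the classes recognized by deterministic Büchi and deterministic weak acceptors.

A *universal* Büchi acceptor accepts a word if all its infinite runs on the word are accepting. Equivalently, it is a nondeterministic co-Büchi acceptor for the complement.

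### 2.3. Automata on trees

A *game acceptor* $M$ is a deterministic parity word acceptor over $\Delta$, with states $Q$ and transition function $\delta$, together with an owner function $o:Q\times\Gamma\to\{\wedge,\vee\}$. It is *weak* if the word acceptor is. For $d=2$ these are, up to sink states, the game automata of [DFM11, FMS16].

A play starts at the root of a tree in the initial state. In state $q$ at a node labeled $a$, a direction $i$ is chosen by Eve if $o(q,a)=\vee$ and by Adam otherwise. Play continues at that child in state $\delta(q,(a,i))$. Eve wins if the resulting word is accepted, and the tree is accepted if she has a winning strategy. These games are positionally determined, and finite weak games can be solved in polynomial time [GTW02].

We identify languages with their characteristic functions, and write $L_q$ for the language accepted from $q$. With $\odot=o(q,a)$,
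$$L_q(a(s_1,\dots,s_d))=\bigodot_{i\in D}L_{\delta(q,(a,i))}(s_i).\tag{1}$$
The *neutral* value is $1$ for $\wedge$ and $0$ for $\vee$. When $M$ reads a tree, a side tree is neutral if its value, from the state assigned to its root, is neutral for the owner of its parent. The next lemma is standard; compare [FMS16, Fact 3].

**Lemma 2.1.** *Let $M$ read a context $C$ from $q$ and reach the hole in state $q'$. If all side trees are neutral, then $L_q(C[s])=L_{q'}(s)$ for all $s$. Otherwise $L_q(C[s])$ is independent of $s$. If all side trees of an infinite branch are neutral, then the tree is accepted iff the word of that branch is.*

*Proof.* The first two claims follow from (1), since a side tree that is not neutral fixes the value at its parent. For the third, the player who wins on the branch follows it. An opponent who leaves the branch enters a side tree in which that opponent loses. ∎

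## 3. Visibly game ω-tree languages

Suppose each letter of $\Gamma$ is designated a $\wedge$-letter or a $\vee$-letter. A game acceptor is a *visibly game acceptor* if $o(q,a)$ is always the designation of $a$. The designation is part of the alphabet and is known to the learner.

If all letters are $\wedge$-letters, these are exactly the deterministic top-down tree acceptors. For $d\ge2$ they already include weak acceptors for languages that are not derived, such as "the leftmost branch contains $a$". With $\vee$-letters one obtains "some node is labeled $a$", the example of a non-derived language in [AAF19]. With both kinds, over suitable alphabets, one obtains the weak parity game languages, which reach every finite level of the Borel hierarchy [DM07].

Every $W\in\mathrm{DwPW}$ has a weak acceptor with one state per residual $u^{-1}W$ [MP95]. Letting it read $\sigma_i$ on the letter $((\sigma_1,\dots,\sigma_d),i)$ gives a deterministic weak acceptor for $\mathrm{Trees}_d(W)$. No game acceptor for this language is smaller by more than two states. This follows from Lemma 2.1, because for each nonempty residual there is a context $C$ with $C[s]\in\mathrm{Trees}_d(W)$ iff $s\in\mathrm{Trees}_d(u^{-1}W)$. Thus Theorem 4.1 below contains the main theorem of [AAF19], with the same measure of size.

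## 4. Learning tree languages

We prove the following three theorems.

**Theorem 4.1.** *For every $d\ge1$, there is a deterministic polynomial time algorithm that learns the weak visibly game languages using membership and equivalence queries. If the target has a weak visibly game acceptor with $n$ states, the algorithm asks at most $n+2$ equivalence queries, each with a weak visibly game acceptor of at most $n+2$ states.*

In particular, deterministic weak tree languages are learnable with deterministic weak hypotheses.

**Theorem 4.2.** *For every $d\ge2$, there is a randomized algorithm that learns $\mathrm{Trees}_d(\mathrm{DBW})$ using membership and equivalence queries. A hypothesis is a universal Büchi word acceptor, standing for its derived language. The output is always correct. If $W$ has a deterministic Büchi acceptor with $n$ states and counterexamples have size at most $m$, the expected time to learn $\mathrm{Trees}_d(W)$ is polynomial in $n$ and $m$.*

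**Theorem 4.3.** *Let $d=2$ and $|\Gamma|=3$. Consider any deterministic algorithm that learns weak game acceptors using membership queries and equivalence queries, with game acceptors as hypotheses. For each $k\ge1$, on some target with $k+3$ states, its queries and output reach total size $2^k/3$. Until this happens, each counterexample exceeds its hypothesis in size by at most two.*

Hence no such algorithm runs in polynomial time with hypotheses of size polynomial in that of the target.

### 4.1. Representing examples

As in [AAF19], examples are *regular* trees. Such a tree is the unfolding of a finite rooted graph whose vertices have a label and $d$ ordered successors. Its size is the number of vertices. Infinite words are given in the form $uv^\omega$.

For a finite rooted graph $G$ with labeled edges, $|G|$ is its number of vertices, and $\mathrm{paths}(G)$ is the set of labels of infinite paths from the root. It is *deterministic* if the edges leaving each vertex have distinct labels.

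### 4.2. Types of queries for learning

For a target $L$, a membership query returns $L(t)$. An equivalence query returns "yes" or a regular tree on which the hypothesis and $L$ differ. Polynomial time means polynomial in the size of the target and of the largest counterexample received so far.

We use the following result of [AAF19, Sections 6.2 and 7], stated for acceptors all of whose states are accepting.

**Proposition 4.4** ([AAF19]). *Let $W$ have a deterministic Büchi acceptor with $n$ states, and let $\mathrm{paths}(G)\not\subseteq W$. A deterministic procedure, which we call Findctrex, finds $uv^\omega\in\mathrm{paths}(G)\setminus W$ in time polynomial in $|G|$ and $n$. It only asks whether $\mathrm{paths}(G')\subseteq W$, for graphs $G'$ with $\mathrm{paths}(G')\subseteq\mathrm{paths}(G)$. Each $G'$ has out-degree at most that of $G$, and is deterministic if $G$ is.*

## 5. Framework of the algorithm

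In Sections 5–7, the target $L$ is recognized by a weak visibly game acceptor $M$ with $n$ states.

### 5.1. The skeleton

The learner keeps a finite set $E$ of regular trees, called *tests*, including one in $L$ and one outside $L$. The *row* of a Boolean function on trees is its restriction to $E$. Let $\Phi(E)$ be the number of distinct rows among the functions $L_q$ and the two constant functions. Then $3\le\Phi(E)\le n+2$.

For a context $p$, put $\chi_p(s)=L(p[s])$. This value costs one membership query. If $\chi_p$ has a nonconstant row, Lemma 2.1 gives $\chi_p=L_{q(p)}$, where $q(p)$ is the state of $M$ at the hole.

The *skeleton* is a partial deterministic automaton over $\Delta$ whose states are contexts with distinct nonconstant rows. We build it by breadth-first search from $p_0=\square$. Direction $i$ is *active* for a state $p$ and a letter $a$ if, for some tests $e_j$ ($j\neq i$), the context
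$$p[a(e_1,\dots,e_{i-1},\square,e_{i+1},\dots,e_d)]$$
has a nonconstant row. This row is then the row of $L_{\delta(q(p),(a,i))}$. The successor $p(a,i)$ is the state with that row, and the displayed context is added as a state if the row is new.

The skeleton has at most $n$ states and is built with polynomially many queries in $n$ and $|E|$. If no direction is active for $(p,a)$, then changing one argument at a time shows that $\chi_p(a(e_1,\dots,e_d))$ is constant on $E^d$. Call this constant $\kappa(p,a)$.

### 5.2. Violations

For a state $p$ and a tree $s=a(s_1,\dots,s_d)$, the *predicted value* is
$$\bigodot_{i\text{ active}}\chi_{p(a,i)}(s_i),$$
where $\odot$ is the designation of $a$. If no direction is active, it is $\kappa(p,a)$. The pair $(p,s)$ is a *violation* if $\chi_p(s)$ differs from the predicted value. A pair can be checked with at most $d+1$ membership queries.

**Lemma 5.1.** *If $(p,a(s_1,\dots,s_d))$ is a violation, then adding $s_1,\dots,s_d$ to $E$ increases $\Phi(E)$.*

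*Proof.* Suppose $\Phi$ does not increase. Then any two of the functions counted by $\Phi$ that have the same row agree on every $s_i$. Let $f_i=L_{\delta(q(p),(a,i))}$.

If some $f_i$ has a constant row whose value is not neutral, then no direction is active. Both $\kappa(p,a)$ and $\chi_p(a(s_1,\dots,s_d))$ equal that value.

Otherwise each $f_i$ takes the neutral value on some test. So $i$ is active iff $f_i$ has a nonconstant row, and if no direction is active then $\kappa(p,a)$ is neutral. For active $i$ we have $f_i(s_i)=\chi_{p(a,i)}(s_i)$, and for inactive $i$ the value $f_i(s_i)$ is neutral. By (1), the prediction is again correct. ∎

A *step* from $p$ to $p(a,i)$ is a context $a(s_1,\dots,\square,\dots,s_d)$ with its hole in an active direction $i$, such that $\chi_{p(a,j)}(s_j)$ is neutral for every other active $j$. Since the rows of states are nonconstant, every transition has a step whose side trees are tests. A *chain* is a composition of steps along a path of the skeleton.

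**Lemma 5.2.** *Given a chain $C$ from $p$ to $p'$ and a regular tree $s$ with $\chi_p(C[s])\ne\chi_{p'}(s)$, a violation can be found in polynomial time.*

*Proof.* At each step, the predicted value equals the value of the subtree in the hole. The two ends disagree, so one of these predictions fails. ∎

### 5.3. The hypothesis

The hypothesis $H$ consists of the skeleton and two sinks, with values $1$ (accepting) and $0$ (rejecting). If no direction is active for $(p,a)$, all directions lead to the sink $\kappa(p,a)$. Otherwise the inactive directions lead to the sink with the neutral value.

For each SCC $S$ of the skeleton that contains a cycle, choose a state $r_S$ on a simple cycle. Let $Y_S$ be a chain from $r_S$ to itself along that cycle, with tests as side trees. The states of $S$ are accepting iff $\chi_{r_S}(Y_S^\omega)=1$. All remaining skeleton states are rejecting. Thus $H$ is a weak visibly game acceptor with at most $n+2$ states.

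## 6. The algorithm $\mathbf A_{\mathrm{Game}}$

**Algorithm 1: $\mathbf A_{\mathrm{Game}}$**

1. Ask equivalence queries for the empty language and for the set of all trees. Halt if either is correct. Otherwise let $E$ consist of the two counterexamples.
2. Build the skeleton and $H$, and ask an equivalence query with $H$. If the answer is "yes", output $H$.
3. For the counterexample $t$, let $(p,a(s_1,\dots,s_d))=\mathit{Findviolation}(t)$. Add $s_1,\dots,s_d$ to $E$ and go to 2.

We describe *Findviolation* when $H$ accepts $t$ and $t\notin L$. The other case follows by exchanging $0$ with $1$, $\wedge$ with $\vee$, and accepting with rejecting states. This exchange complements $L$ and the language of $H$, keeps both acceptors weak, and preserves the skeleton, steps and violations.

### 6.1. Pruning a counterexample

We first check all pairs $(p,s)$ with $s$ a subtree of $t$. Suppose none is a violation. Compute a positional winning strategy for Eve in the finite game of $H$ on $t$.

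Define a deterministic graph $G$ by exploring from the root $(p_0,t)$. A vertex $(p,s)$ with $s=a(s_1,\dots,s_d)$ has an edge labeled $(a,i)$ to $(p(a,i),s_i)$ in the following cases:

- $a$ is a $\vee$-letter and $i$ is Eve's choice;
- $a$ is a $\wedge$-letter, $i$ is active, and $\chi_{p(a,i)}(s_i)=0$.

Lemma 7.1 shows that this is well defined. We identify finite paths from the root of $G$ with their labels and with the corresponding nodes of $t$.

For each skeleton state $p$, fix a test $e_p$ with $\chi_p(e_p)=1$. For a prefix-closed set $X$ of paths of $G$, define the *pruned tree* $t[X]$ as follows. At each minimal path of $G$ outside $X$, ending in $(p,s)$, replace the subtree $s$ by $e_p$. Subtrees that hang off $G$ are unchanged. Let $t_k$ be the pruned tree for the paths of length less than $k$.

If $X$ is the set of finite prefixes of $\mathrm{paths}(G')$ for a deterministic graph $G'$, then a product construction gives a representation of $t[X]$ in polynomial time.

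### 6.2. Producing a violation

The parameter $h$ below is a guess for $n$.

**Algorithm 2: $\mathit{Findviolation}(t)$.** Return the first violation found.

1. Check every $(p,s)$ with $s$ a subtree of $t$. Then construct $G$.
2. For $h=1,2,\dots$ do the following.

   **(a)** For each $k\le h|G|$ and each path of $G$ of length less than $k$, ending in $(p,s)$, check $p$ with the subtree of $t_k$ at that path. This pair depends only on $k$, the length and the last vertex, so there are polynomially many checks.

   **(b)** Run *Findctrex* on $G$. Answer its query about $G'$ with $L(t[X])$, where $X$ is the set of finite prefixes of $\mathrm{paths}(G')$. Allow it the time bound of Proposition 4.4 for $h|G|+1$ states. If it does not return a word $uv^\omega\in\mathrm{paths}(G)$, go to the next $h$.

   **(c)** Unroll $u$ and $v$ so that $v$ is a cycle of $G$, at a vertex with skeleton state $p$. Write the pruned tree for the prefixes of $uv^\omega$ as $C[Z^\omega]$, where $C$ follows $u$ and $Z$ follows $v$.

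   Let $S$ be the SCC of $p$, and put $r=r_S$ and $Y=Y_S$. Take shortest chains $P$ from $r$ to $p$ and $P'$ from $p$ to $r$, with tests as side trees. Put $U=Y^hPZ^hP'$. Test the following equalities for $0\le j\le h$, and apply Lemma 5.2 to any that fails:
   $$\chi_{p_0}(C[Z^\omega])=\chi_p(Z^\omega),\tag{2}$$
   $$\chi_r(U^j[Y^\omega])=\chi_r(Y^\omega),\qquad \chi_r(U^jY^hP[Z^\omega])=\chi_p(Z^\omega).\tag{3}$$

## 7. Correctness

The main point is that the answers in step 2(b) are those of a subset oracle for a single word language, even though the skeleton may confuse different states of $M$. Section 7.1 proves this, and Section 7.2 shows that step 2(c) then succeeds.

### 7.1. Pruned trees as subset queries

**Lemma 7.1.** *Suppose step 1 finds no violation. Then $G$ is well defined, every vertex $(p,s)$ has an outgoing edge and satisfies $\chi_p(s)=0$, and $H$ accepts every word in $\mathrm{paths}(G)$. The contexts $C$ and $Z$ of step 2(c) are chains.*

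*Proof.* We argue by induction from the root. Let $(p,s)$ be reached by a play following Eve's strategy, with $\chi_p(s)=0$. Its predicted value is $0$. Some direction is active, since otherwise every move leads to the rejecting sink.

At a $\vee$-letter, the inactive directions lead to the rejecting sink. Eve therefore chooses an active one, and all active children have value $0$. At a $\wedge$-letter, some active child has value $0$. This continues the induction. Every infinite path follows Eve's strategy, so $H$ accepts its word.

In $C$ and $Z$, the active side trees at $\vee$-letters have value $0$. At $\wedge$-letters, those of value $0$ have been replaced by tests of value $1$. Thus both are chains. ∎

Call a path of $G$ *clear* if, whenever it passes from a $\vee$-node of $t$ to a child, $M$ rejects the subtrees at all other children from the states assigned to them. Let $K$ be the set of clear infinite paths whose words $M$ rejects.

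Whether an edge preserves clearness depends only on its vertex and the current state of $M$. Hence $\Delta^\omega\setminus K$ has a deterministic Büchi acceptor with at most $n|G|+1$ states. It is the product of $G$ and $M$, with an accepting sink for words that leave $G$ or cease to be clear.

**Lemma 7.2.** *Suppose $h\ge n$, and steps 1 and 2(a) find no violation. Then $K\ne\emptyset$. Moreover, for each query $G'$ in step 2(b), we have $t[X]\notin L$ iff $\mathrm{paths}(G')\cap K\neq\emptyset$.*

*Proof.* First, $t_k\in L$ for every $k\le h|G|$. Indeed, at a path of length $k$ the subtree is $e_p$, which has $\chi_p$-value $1$. Proceed upward along $G$. At a $\vee$-letter one active child has value $1$, and at a $\wedge$-letter all active children do. Step 2(a) found no violation, so the value $1$ propagates to the root.

Next, let $x$ be a clear finite path that ends in $(p,s)$ and leads $M$ to $q$. We claim:

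- (α) $L_q(e_p)=1$.
- (β) If the root of $s$ has a $\wedge$-letter, then every child not reached by an edge of $G$ is accepted from its assigned state.

A shortest path contradicting the claim repeats no pair of a vertex and an $M$-state, so its length $k$ is less than $n|G|$. Let Adam follow this path. If Eve leaves it, she loses by clearness. Thus he wins on $t_k$ if (α) fails. If (β) fails, he wins on $t_{k+1}$ by moving to the offending child. Both conclusions contradict the first paragraph.

Since $t\notin L$, Adam has a winning strategy in the game of $M$ on $t$. Let Eve respond by following $G$. The play is clear while it remains in $G$, because Adam wins from every child of a $\vee$-node that he wins from. By (β) he never leaves $G$. The play therefore belongs to $K$.

Now suppose $t[X]\notin L$. Then $X\ne\emptyset$, since $e_{p_0}\in L$. Let Adam use a winning strategy on $t[X]$ while Eve follows $G$. As before, the play is clear while it remains in $X$. Eve never leaves $X$, because her vertices have one edge and every member of $X$ has an extension in $X$. Adam never leaves $X$, by (α) and (β). So the play is in $K$ and has all its prefixes in $X$, which places it in $\mathrm{paths}(G')$.

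Conversely, Adam wins on $t[X]$ by following any word of $\mathrm{paths}(G')\cap K$. If Eve deviates, she enters an unchanged subtree that $M$ rejects. ∎

### 7.2. Resolving a conflict

The following argument adapts the alternation of two loops used in [MP95].

**Lemma 7.3.** *Findviolation returns a violation with $h\le n$.*

*Proof.* Suppose it reaches $h=n$ and step 2(a) finds nothing. By Lemma 7.2 and Proposition 4.4, step 2(b) returns a word of $K$. Adam wins on $C[Z^\omega]$ by following it. Suppose (2) and (3) all hold. Then $\chi_p(Z^\omega)=0$. By Lemma 7.1 the SCC of $p$ is accepting in $H$, so $\chi_r(Y^\omega)=1$.

Let $M$ read $U^h$ from $q(r)$. By (3) with $j=h$, the value depends on what fills the hole. By Lemma 2.1, all side trees of $U^h$ are neutral.

Fix $j<h$, and let $q_j$ be the state after $U^j$. By (3), $L_{q_j}(Y^\omega)=1$. Two of the $h+1$ states at the boundaries of the next $h$ copies of $Y$ coincide. Therefore every state at which a copy of $Y$ starts in $Y^\omega$ already starts one of these $h$ copies. It follows that all side trees of $Y^\omega$ are neutral, so its distinguished branch is accepted. The cycle of that run lies within the first $h$ copies. Hence $M$ visits an accepting state in this occurrence of $Y^h$.

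The same argument, using the second equality of (3), shows that $M$ visits a rejecting state in the following occurrence of $Z^h$. The run along $U^h$ thus visits $2h$ states that are alternately accepting and rejecting. In a weak acceptor these lie in distinct SCCs, contradicting $2h>n$. ∎

### 7.3. Correctness of $\mathbf A_{\mathrm{Game}}$

*Proof of Theorem 4.1.* By Lemmas 7.3 and 5.1, each counterexample to a hypothesis $H$ increases $\Phi(E)$. This can happen at most $n-1$ times. Including the two initial queries and the final one, there are at most $n+2$ equivalence queries. Also $|E|\le2+d(n-1)$.

It remains to bound the sizes of the tests. Store them in one graph, sharing old tests whenever they occur as subtrees. Let $m$ bound the counterexamples received so far. Then $|G|\le nm$ and $h\le n$, and the length of the word returned in step 2(b) is polynomial in these parameters. So each violation adds a number of vertices polynomial in $n$ and $m$, regardless of the sizes of the old tests. Skeleton contexts have holes at depth less than $n$ and tests as side trees. All queries and computations therefore have polynomial size. ∎

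## 8. Derived Büchi languages

Let $d\ge2$, let $B$ be a deterministic Büchi acceptor for $W$ with $n$ states, and now put $K=\Sigma^\omega\setminus W$. We build a nondeterministic co-Büchi acceptor for $K$. A graph of out-degree at most $d$ becomes a regular tree after deleting dead ends and duplicating edges [AAF19]. So a membership query tells us whether it has a path in $K$.

A tree counterexample yields a word counterexample in polynomial time. If the hypothesis rejects the tree, a product search finds a path $uv^\omega$ wrongly placed in $K$. If the hypothesis accepts the tree, *Findctrex* finds a path in $K$ that the hypothesis misses.

For now, assume we know a sufficiently large bound $h\ge\max(n,m)$, and put $N=h^2$.

### 8.1. Phases

The learner keeps a set $E_0$ of ultimately periodic words, initially empty. As in $L^*$, it builds a complete deterministic automaton $R$ by breadth-first search from $\varepsilon$, identifying $x$ and $x'$ when $xw\in K\Leftrightarrow x'w\in K$ for all $w\in E_0$. It has at most $n$ states. Write $R(x)$ for the state reached on $x$.

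A *conflict* consists of $xw\in K$ and $x'w\notin K$ with $R(x)=R(x')$. On finding one, we add all suffixes of these two words to $E_0$ and begin a new *phase*.

This strictly refines the partition of the states of $B$ induced by $E_0$. Otherwise we could replace successively longer prefixes of $x$ and $x'$ by their representatives in $R$ without changing membership, and arrive at the same word. So there are at most $n$ phases.

Fix a phase, and let $A=B\times R$, which has at most $N$ states. From now on each word carries a starting state in $R$, and words are concatenated only when their endpoints match. A run of $A$ is *safe* if it enters no accepting state of $B$. Thus $K$ consists of the words whose runs are eventually safe.

Write $s\cdot x$ for the state reached from $s$ on $x$ if the starting states match and the run is safe. Otherwise put $s\cdot x=\bot$, and let $\bot\cdot x=\bot$.

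### 8.2. Queries on graphs of blocks

The learner keeps a growing set $\Pi$ of words of length at least $N$, called *blocks*. We will have $|\Pi|<2^N$.

Let $I$ be the set of states of $A$ reached from the initial state, safely or not, by products of blocks. For states $s,s'$ of $A$, write $s\leadsto s'$ if $s\cdot y=s'$ for a possibly empty product $y$ of blocks. The pair $\theta=(I,\leadsto)$ only grows, so it takes at most $J=N^2+N$ values in a phase.

For a nonempty product $x$ of blocks, define
$$T(x)=\{s\in I\mid s\cdot x\leadsto s\}.$$
If $y$ is also a product of blocks, then $T(xy)\subseteq T(x)$.

**Lemma 8.1.** *The following can be done in polynomial time with membership queries.*

1. *Decide whether $T(x)\ne\emptyset$.*
2. *Given nonempty products $x,x'$ of blocks, find $y\in\Pi^{\le N}$ with $T(xyx')\ne\emptyset$, if there is one.*
3. *Given a state $p$ of $R$ and an ultimately periodic $w$, find $x\in\Pi^{\le N}$ with $R(x)=p$ and $xw\in K$, or report that there is none.*

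*Proof.* Consider a graph of out-degree at most $2^N$ whose edges carry words of length at least $N$. Replace each edge by a path spelling its word, but read the last $N$ letters along a binary tree with one leaf for each edge that may follow. Identify each leaf with the start of the corresponding path. The result has polynomial size and out-degree at most two. Trying each first edge separately, we can decide whether the original graph has a path in $K$.

Let $X$ be $\{x\}$ or $x\Pi^{\le k}x'$, where $k\le N$. Apply this construction to the natural graph, of out-degree at most $|\Pi|+1$, for
$$\Pi^{\le N}\,(X\,\Pi^{\le N})^\omega .$$
This language meets $K$ iff $T(z)\neq\emptyset$ for some $z\in X$. Indeed, if $s\in T(z)$, then fewer than $N$ blocks suffice both to reach $s$ and to return safely from $s\cdot z$ to $s$. Conversely, in the safe part of an eventually safe run, two factors from $X$ start at the same state $s$. If $z$ is the first of them, then $s\in T(z)$.

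This proves 1. For 2, fix the blocks of $y$ one at a time while decreasing $k$. For 3, do the same with the graph for $\Pi^{\le N}w$, where $w$ starts at $p$. ∎

### 8.3. The algorithm $\mathbf A_{\text{Büchi}}$

A *component* is a pair $(p,H)$, where $p$ is a state of $R$ and $H$ is a partial deterministic automaton with at most $N$ states. Its language is
$$\{xw\mid R(x)=p\text{ and }H\text{ has an infinite run on }w\}.$$
The hypothesis for $K$ is the union of the current components. A co-Büchi acceptor recognizes it by running $R$ and eventually entering one component.

The learner also keeps a set $S$ of *suffixes*, all of length at least $N$. Each phase starts with no components, blocks or suffixes.

**Algorithm 3: $\mathbf A_{\text{Büchi}}$.** Ask equivalence queries until the answer is "yes", and handle each word counterexample as follows.

*Case 1: a word $uv^\omega\in K$ is missing.* Replace $u$ by $uv^N$, and then $v$ by a power with exponent at most $|R|$, so that $v$ is a loop at $p=R(u)$. The state of $A$ after $u$ now lies on a safe cycle labeled by a power of $v$. Add $u$ and all $v^k$ with $N\le k<2N$ to $\Pi$. Add all suffixes of $v^{2N}$ of length at least $N$ to $S$.

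Set $z=v^N$ and $c=(1+N|\Sigma|)|S|$. Perform the following *round* a number of times chosen uniformly from $\{1,\dots,2cJN\}$.

1. For a word $x$ starting at $p$, let its row be $\{e\in S\mid T(zxe)\ne\emptyset\}$. Add each $xe$ to $\Pi$ before testing it. Build $H$ by breadth-first search from $\varepsilon$, with one representative word per nonempty row. The $\sigma$-transition from $x$ leads to the representative of the row of $x\sigma$. It is undefined if that row is empty or would require an $(N+1)$st state.
2. Choose uniformly one of the words $xe$ that tested positively in this round. Find $y$ with $T(zxeyv^N)\ne\emptyset$, and replace $z$ by $zxeyv^N$.

Add the component $(p,H)$ from the last round.

*Case 2: a word $x'w\notin K$ belongs to a component $(p,H)$.* Here $R(x')=p$, and $H$ has an infinite run on $w=\alpha\beta^\omega$. Apply Lemma 8.1(3). If it finds $x$, we have a conflict and start a new phase. Otherwise delete the component. Choose $e$ from the recorded row of the state reached by $H$ on $\alpha\beta^N$, and add $ye$ to $S$ for every suffix $y$ of $\alpha\beta^N$, including $\varepsilon$.

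### 8.4. Correctness of $\mathbf A_{\text{Büchi}}$

We first check that the rounds can be carried out. Throughout, $z$ is a product of blocks that begins and ends with $v^N$. Initially $T(z)$ contains the state after $u$.

Suppose $s\in T(z)$. Since $z$ ends in $v^N$, the state $q=s\cdot z$ lies on a safe cycle labeled by at most $N$ copies of $v$. The blocks $v^k$ give
$$q\cdot v^j\leadsto q\quad\text{for all }j\ge0.\tag{4}$$
Hence the test with $x=\varepsilon$ and $e=v^N$ is positive. For any positive test $xe$, take $s'\in T(zxe)\subseteq T(v^N)$. Some $y\in\Pi^{\le N}$ satisfies $s'\cdot zxey=s'$, and then $s'\in T(zxeyv^N)$. Thus step 2 succeeds and $T(z)$ remains nonempty.

Call a round *quiet* if $\theta$ does not change during it and every positive test satisfies $T(zxe)=T(z)$. A component is quiet if its last round was.

**Lemma 8.2.** *Whatever the previous history, a new component is quiet with probability at least $1/2$.*

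*Proof.* A round that is not quiet either changes $\theta$, or strictly shrinks $T(z)$ with probability at least $1/c$. While $\theta$ is fixed, $T(z)$ never grows. So fewer than $JN$ such changes occur while building a component. Among $2cJN$ rounds, the expected number that are not quiet is therefore at most $cJN$. The last round is uniformly distributed among these rounds. ∎

For a quiet round, fix $s\in T(z)$ and call $q=s\cdot z$ its *anchor*. We have $q\in I$ and $s\leadsto q\leadsto s$. So a test $xe$ is positive iff $q\cdot xe\leadsto q$. In other words, the row of $x$ is $\rho(q\cdot x)$, where
$$\rho(r)=\{e\in S\mid r\cdot e\leadsto q\},\qquad \rho(\bot)=\emptyset.$$
Distinct nonempty rows come from distinct states of $A$, so the limit of $N$ states removes no transition.

**Lemma 8.3.** *If two quiet components of a phase have the same anchor and the same $\theta$, then $\rho$ induces a strictly finer partition of the states of $A$ together with $\bot$ for the later one.*

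*Proof.* Since $S$ only grows, the later partition is at least as fine. Suppose the two are equal. Let $(p,H)$ be the earlier component, let $q$ be the anchor, and let $S$ denote the later suffix set. For a representative $x$ of $H$, put $r_x=q\cdot x$.

If $H$ has a $\sigma$-transition from $x$ to $x'$, then $r_x\cdot\sigma$ and $r_{x'}$ lie in the same class. If the transition is undefined, then $r_x\cdot\sigma$ lies in the class of $\bot$. Suppose $H$ reaches $x$ on a word $y$, and $y'e\in S$ for every suffix $y'$ of $y$. Replacing states one letter at a time gives
$$q\cdot ye\leadsto q\quad\Longleftrightarrow\quad r_x\cdot e\leadsto q.\tag{5}$$

First suppose the earlier component was deleted before the later one was built. The anchor is reached by fewer than $N$ blocks, and Case 2 found no conflict. So $w=\alpha\beta^\omega$ is not safe from $q$, and hence $q\cdot\alpha\beta^N=\bot$. For $y=\alpha\beta^N$ and the suffix $e$ chosen in Case 2, the right side of (5) holds and the left side fails, a contradiction.

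Otherwise the earlier component was present when the later counterexample $uv^\omega$ arrived. The common anchor implies $R(u)=p$. So $H$ has no infinite run on $v^\omega$, and its run fails within $v^N$. Write $v^{2N}=y\sigma e$, where $H$ reaches $x$ on $y$ and cannot then read $\sigma$. The word $e$ and all longer suffixes of $v^{2N}$ belong to $S$. By (4) and (5), $r_x\cdot\sigma e\leadsto q$. Thus $r_x\cdot\sigma$ is not in the class of $\bot$, again a contradiction. ∎

*Proof of Theorem 4.2.* By Lemma 8.3, a phase has at most $NJ(N+1)$ quiet components. By Lemma 8.2, the expected number of components over all phases is at most $2hNJ(N+1)$. Every counterexample creates a component, deletes one, or ends a phase. So the expected number of equivalence queries is bounded by a fixed polynomial in $h$. Stop after twice that many. By Markov's inequality, the algorithm succeeds with probability at least $1/2$.

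Within this limit, hypotheses and word counterexamples have size polynomial in $h$. Each counterexample adds polynomially many words to $S$ and increases their maximum length by at most an additive polynomial. Hence the number of rounds, and the number and lengths of blocks, are polynomial. In particular $|\Pi|<2^N$ once $h$ exceeds a constant $h_0$. Each round appends at most $N+2$ blocks to $z$, so $z$ has polynomial length as well. The words added to $E_0$ are also of polynomial number and size. Thus the attempt takes time polynomial in $h$.

Finally, make fresh attempts with $h=h_0+1,h_0+2,\dots$. Abandon an attempt if a step fails, a limit on time or queries is exceeded, or a tree counterexample is larger than $h$. Every attempt with $h\ge\max(n,m)$ succeeds with probability at least $1/2$, so the expected total time is polynomial. The output is correct because it has passed an equivalence query. ∎

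## 9. A lower bound for game acceptors

Let $\Gamma=\{a,b,c\}$ and $d=2$. Write $\underline a,\underline b,\underline c$ for the constant trees.

For $\pi\in D^k$, define a game acceptor $M_\pi$. While reading the label $a$, it searches the sequence of directions for the factor $\pi$, using $k$ accepting states owned by Adam. On finding $\pi$, it enters a rejecting state $r$, which is owned by Eve and loops on $a$. From all these states, $b$ leads to an accepting sink and $c$ to a rejecting sink. The acceptor is weak and has $k+3$ states.

Call a node *exposed* if all its proper ancestors are labeled $a$. Let $L_*$ consist of the trees in which no exposed node is labeled $c$ or has subtree $\underline a$.

**Lemma 9.1.** *For a tree $t$ of size $s$, at most $s$ of the acceptors $M_\pi$ disagree with $L_*$ on $t$.*

*Proof.* If $t\notin L_*$, some witnessing node $x$ has depth less than $s$. Unless $\pi$ is a factor of $x$, Adam can move to $x$. If its label is $c$, he wins. If its subtree is $\underline a$, he follows $\pi$ until state $r$ is reached, and the play stays there forever. Fewer than $s$ words of length $k$ are factors of $x$.

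If $t\in L_*$, no play reaches the rejecting sink. On reaching $r$, Eve moves to a nearest node not labeled $a$. Such a node exists and is labeled $b$. So every $M_\pi$ accepts $t$. ∎

**Lemma 9.2.** *Every game acceptor $H$ with $s$ states disagrees with $L_*$ on a tree of size at most $s+2$.*

*Proof.* Suppose not. Let $q$ be any state reachable using only the label $a$, along directions $x$ with $|x|<s$. Let $C$ have its hole at $x$, label $a$ along the path, and side trees $\underline b$. The trees
$$C[a(\underline b,\underline b)],\qquad C[a(\underline b,\underline c)],\qquad C[a(\underline c,\underline b)]$$
have size at most $s+2$ and values $1,0,0$ in $L_*$. By Lemma 2.1, the three fillings have these values from $q$. By (1), this is impossible if $o(q,a)=\vee$.

Thus Adam makes every move on $\underline a$. Since $H$ rejects $\underline a$, he wins by following a path into a simple rejecting cycle, using at most $s$ states in all. Label the corresponding branch with $a$, and give it side trees $\underline b$. Adam also wins on this tree. But it has size at most $s+1$ and belongs to $L_*$. ∎

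*Proof of Theorem 4.3.* Answer membership queries according to $L_*$, and equivalence queries with the trees of Lemma 9.2. By Lemma 9.1, the answer to a query of size $s$ is invalid for at most $s+2\le3s$ targets $M_\pi$. Likewise, an output of size $s$ is correct for at most $3s$ of them.

As long as the total size is below $2^k/3$, some $M_\pi$ is consistent with all answers. If the algorithm halts below that total, including its output, some consistent $M_\pi$ differs from the output. ∎

## 10. Discussion

We have extended polynomial time learning from $\mathrm{Trees}_d(\mathrm{DwPW})$ to the weak visibly game languages and, with randomization and universal hypotheses, to $\mathrm{Trees}_d(\mathrm{DBW})$ for $d\ge2$.

We have not obtained a common generalization to all deterministic Büchi tree languages. That class can encode a word language on a single branch, where the branching used in Lemma 8.1 gives no information. Also, Theorem 4.3 concerns hypotheses that are game acceptors. It leaves open whether all weak game languages can be learned in polynomial time with more general alternating hypotheses.
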